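\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\PVE}{\mathbb{M}^{\infty}}
\newcommand{\PS}{\Pi_{\mathrm{all}}}
\newcommand{\PSdet}{\Pi_{\mathrm{det}}}
\newcommand{\BP}{\mathit{BP}}

\title{Proper Value Equivalence with the Fewest Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model is proper value equivalent (PVE) to an environment with respect to a set of policies if it gives each of them the correct value function. Grimm et al.\ proved that a model which is PVE with respect to all deterministic policies plans optimally. With $n$ states and $A$ actions, this requires $A^n$ policies. In this paper we determine how many are needed. The smallest set that gives the same guarantee in every environment has $(\frac12+o(1))(A-1)n^2$ policies. The upper bound uses stochastic policies close to one deterministic policy, and the matching lower bound uses a Borsuk--Ulam theorem that we prove with complex cobordism. If the set may depend on the environment, then $A$ policies suffice for any number of states, and fewer do not as soon as one state has a unique optimal action. Finally, we show that policies of the latter kind can be computed from a learned model, and that they certify its plan even when values match only approximately.
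\end{abstract}

\section{Introduction}

A reinforcement learning agent that builds a model in order to plan needs the model to be right only where planning depends on it. The value equivalence principle makes this precise by comparing the model with the environment on chosen policies and functions~\citep{grimm2020}. In \emph{proper value equivalence} (PVE), introduced by \citet{grimm2021}, only policies are chosen, and the model must reproduce their value functions.

The question that motivates PVE is how small the chosen sets can be if the model is still to plan optimally. The main result of \citet{grimm2021} is that the deterministic policies suffice. There are $A^n$ of them in an environment with $n$ states and $A$ actions, and those authors argue that none can be dropped without further knowledge of the environment.

We answer the question for finite environments. Stochastic policies replace the exponential count by a quadratic one: there is a set of $(A-1)\binom{n+2}{2}$ policies that works in \emph{every} environment. We prove that this is optimal as $n\to\infty$, \emph{including the leading constant}. The number is asymptotically less than half of the $An^2$ parameters that describe a model.

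Far fewer policies are needed when they can be fitted to the environment. We show that one policy per action is then sufficient and, in general, necessary. The resulting PVE class contains a model with any prescribed transition kernel, whereas the class defined by all deterministic policies almost always contains the environment alone.

Finally, we exchange the roles of model and environment. This yields a test of a learned model that uses only policies computed from that model. The test tolerates errors, and its size does not depend on the number of states.

\section{Background}

We consider Markov decision processes (MDPs) with a set $\S$ of $n$ states, actions $\A=\{0,\dots,A-1\}$ with $A\ge2$, and a discount $\gamma\in(0,1)$~\citep{puterman}. An MDP is given by real rewards $r(s,a)$ and a transition kernel $p$. We write $p_{sa}$ for the row vector $p(\cdot|s,a)$. A \emph{policy} $\pi$ assigns a distribution $\pi(\cdot|s)$ over actions to each state. The set of all policies is $\PS$, and the set of deterministic ones is $\PSdet$. The \emph{value function} $v_\pi$ is the unique fixed point of
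\begin{equation}
\T_\pi v(s)=\sum_a\pi(a|s)\big(r(s,a)+\gamma\,p_{sa}v\big).
\end{equation}
We write $P_\pi$ for the transition matrix of $\pi$ and $v_*$ for the optimal value function. A policy is \emph{optimal} if $v_\pi=v_*$. Equivalently, it uses only \emph{optimal actions}, those with $r(s,a)+\gamma p_{sa}v_*=v_*(s)$.

The environment is an MDP $m^*=(r,p)$. A \emph{model} is any MDP $\tilde m=(\tilde r,\tilde p)$ with the same $\S$, $\A$ and $\gamma$, and its quantities carry a tilde. The PVE class of a set of policies $\Pi$ is
\begin{equation}
\label{eq:pve}
\PVE(\Pi)=\{\tilde m:\tilde v_\pi=v_\pi\ \ \forall\pi\in\Pi\}
=\{\tilde m:\tilde\T_\pi v_\pi=v_\pi\ \ \forall\pi\in\Pi\}.
\end{equation}
A guarantee for all models in this class also holds when the agent can represent only some of them.

\section{The smallest sets of policies sufficient for planning}

We first name the property to be studied.

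\begin{definition}
A set of policies $\Pi$ is \textbf{sufficient} in an environment if every optimal policy of every model in $\PVE(\Pi)$ is optimal in that environment. It is \textbf{universal} if it is sufficient in every environment with the given $\S$, $\A$ and $\gamma$. The least size of a universal set is denoted by $N(n,A,\gamma)$.
\end{definition}

In these terms, \citet[Proposition 4 and Corollary 1]{grimm2021} show that $\PS$ and $\PSdet$ are universal, so that $N(n,A,\gamma)\le A^n$. Their informal argument that no deterministic policy can be removed is easily made rigorous.

\begin{restatable}{proposition}{detAll}
\label{prop:det}
No proper subset of $\PSdet$ is universal.
\end{restatable}

All proofs are in the appendix. By Proposition~\ref{prop:det}, a smaller universal set must contain stochastic policies. Our main result says how small it can be.

\begin{restatable}{theorem}{mainUniversal}
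\label{thm:universal}
As $n\to\infty$, uniformly in $A$ and $\gamma$,
\[
N(n,A,\gamma)=\big(\tfrac12+o(1)\big)(A-1)\,n^2 .
\]
More precisely:
\begin{enumerate}[(i)]
\item For all $n,A,\gamma$ there is a set $\Pi$ of at most $(A-1)\binom{n+2}{2}$ policies, with rational probabilities, such that $\PVE(\Pi)=\PVE(\PS)$ in every environment. In particular, $\Pi$ is universal.
\item For all $n,A,\gamma$ we have $N(n,A,\gamma)\ge(A-1)\lfloor(n-1)^2/4\rfloor$.
\item For every $\epsilon>0$ there is an $n_0$ such that $N(n,A,\gamma)\ge(\frac12-\epsilon)(A-1)n^2$ for all $n\ge n_0$ and all $A,\gamma$.
\end{enumerate}
\end{restatable}

The Four Rooms domain of \citet{grimm2021} has $n=104$ and $A=4$. At this size, part (i) replaces $4^{104}$ policies by $16{,}695$.

The factor $\frac12(A-1)$ has a simple origin. Our policies take action $0$ with probability close to one. For such policies the states of any environment can be ordered so that, to leading order, the effect of deviating at a state depends only on deviations at earlier states. Thus only $A-1$ triangular matrices of parameters matter, and each policy in general position removes one parameter.

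For the lower bounds we choose these parameters so that an error in the model is invisible to all the given policies. Part (ii) uses the parameters that join one half of the states to the other half, and these enter linearly. Part (iii) must use almost the whole triangle. The equations are then nonlinear, and we show that they have a real solution by a topological argument (Lemma~\ref{lem:bu}).

\subsection*{One policy per action is sufficient in a given environment}

Theorem~\ref{thm:universal} reduces the number of constraints on a model, but it does not admit more models. Matching all deterministic policies typically leaves no freedom at all.

\begin{restatable}{proposition}{collapse}
\label{prop:collapse}
If distinct deterministic policies have distinct value functions in the environment, then $\PVE(\PSdet)=\{m^*\}$. For every kernel $p$, this hypothesis holds for Lebesgue almost every $r$.
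\end{restatable}

A set of policies that is fitted to the environment can be much smaller, and its class can be much larger.

\begin{restatable}{theorem}{mainFitted}
\label{thm:fitted}
Every environment has a sufficient set $\Pi$ of $A$ policies with the following properties.
\begin{enumerate}[(i)]
\item For every kernel $\tilde p$ there is exactly one $\tilde r$ such that $(\tilde r,\tilde p)\in\PVE(\Pi)$.
\item If some state has a unique optimal action, then no set of fewer than $A$ policies is sufficient.
\item If every state has a unique optimal action, then no sufficient set $\Pi'$ has $\PVE(\Pi')\supsetneq\PVE(\Pi)$.
\end{enumerate}
\end{restatable}

For comparison, the policy improvement theorem~\citep{puterman} gives a sufficient set of size $1+n(A-1)$: an optimal policy and its modifications at a single state. To test all states at once, we let a policy deviate from an optimal one everywhere. The probabilities of deviating are tuned so that the loss of value is the same number $\eta$ wherever the deviation is suboptimal, and is at most $\eta$ elsewhere. Under any dynamics, later steps can account for at most $\gamma\eta$ of this loss. A model that reproduces the loss must therefore attribute the rest to the deviating action.

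\section{Certifying a learned model}

The policies of Theorem~\ref{thm:fitted} are computed from the environment, which the agent does not know. Equality of values is symmetric, however, so the agent can build them from its model and then evaluate them in the environment. Say that a model is \emph{$\epsilon$-accurate} on $\Pi$ if $\|\tilde v_\pi-v_\pi\|_\infty\le\epsilon$ for all $\pi\in\Pi$. This is approximate PVE in the sense of \citet{grimm2022}.

\begin{restatable}{proposition}{certify}
\label{prop:certify}
Let $\pi_0$ be a deterministic optimal policy of a model $\tilde m$, and let $\epsilon>0$.
\begin{enumerate}[(i)]
\item If $\tilde m$ has no other optimal policy, then there is a set $\Pi$ of $A$ policies, depending only on $\tilde m$, such that $\pi_0$ is optimal in every environment for which $\tilde m\in\PVE(\Pi)$.
\item For each integer $k\ge1$ there is a set $\Pi$ of at most $1+k(A-1)$ policies, depending only on $\tilde m,\pi_0,\epsilon,k$, such that whenever $\tilde m$ is $\epsilon$-accurate on $\Pi$,
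\[
\|v_*-v_{\pi_0}\|_\infty\le\frac{4\epsilon}{1-\gamma}\Big(1+\frac1{k(1-\gamma)}\Big).
\]
\item If $\tilde r=0$ and $|\Pi|\le n(A-1)/2$, then there is an environment in which $\tilde m$ is $\epsilon$-accurate on $\Pi$ and $\|v_*-v_{\pi_0}\|_\infty\ge\epsilon/(4(1-\gamma))$.
\end{enumerate}
\end{restatable}

With $k=\lceil1/(1-\gamma)\rceil$, the loss is at most $8\epsilon/(1-\gamma)$. By part (iii), no test whose size is independent of $n$ improves on this for all models by more than a constant factor.

\section{Related work}

Value equivalence~\citep{grimm2020} and value-aware model learning~\citep{farahmand} both judge a model by its use in planning. The closest work to ours is that of \citet{grimm2021}, whose planning guarantee we strengthen. \citet{grimm2022} allow a tolerance in the defining equalities and bound the resulting loss in planning. \citet{arumugam} use approximate value equivalence to decide what an agent of limited capacity should learn. To our knowledge, the number of policies that PVE requires has not been determined before.

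Another line of work varies the reward and asks when the dynamics can be recovered, either from action values~\citep{letcher} or from optimal actions~\citep{batra}. In our setting there is a single reward, which the model may also get wrong, and the policies vary.

Several ideas in our proofs come from elsewhere. Testing a parametrized family at generic points goes back to \citet{heintz}; see also \citet{sontag}. That method needs about as many tests as there are parameters, and our reduction to triangular systems is what gives the sharp constant. The choice of signs in Lemma~\ref{lem:signed} follows the theory of interval linear systems~\citep{rohn}. Equation~\eqref{eq:stop} is an optimal stopping equation like the one used by \citet{whittle} for bandits. Proposition~\ref{prop:collapse} uses the fact that changing a policy at one state moves its value along a line~\citep{dadashi}.

Lemma~\ref{lem:bu} follows the use of cobordism to obstruct maps from a product of two real projective spaces~\citep{astey,davis84}. It rests on a theorem of \citet{jw} and on the Morris identity in the form given by \citet{zeilberger}. The link between the cobordism of elementary abelian groups and Dickson invariants, which underlies its second step, appears in~\citep{strickland,davis17}. The device of playing a fixed multiplier against high Frobenius powers comes from tight closure~\citep{hochster}.

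\section{Conclusion and future work}

We determined how many policies a PVE model must evaluate correctly in order to plan optimally. The number is $(\frac12+o(1))(A-1)n^2$ if the policies are fixed in advance. It is $A$ if they may depend on the environment and some state has a unique optimal action.

Two questions remain. First, the proof of Theorem~\ref{thm:universal}(i) uses compactness and exact equality of values. It bounds neither the precision of the probabilities nor the sensitivity to errors, and an effective version would be useful. Second, we have not determined the lower-order terms of $N(n,A,\gamma)$.

\appendix
\section{Appendix}

\subsection{Illustrative MDPs and policies}

We describe here two constructions that are each used in several proofs.

\subsubsection{Signed systems}

Let $n\ge3$ and write $\S=U\cup\{o,\star\}$ with $|U|=n-2$. A \emph{signed system} consists of numbers $b_{sa}$ and row vectors $M_{sa}\in\R^U$, for $s\in U$ and $a\in\A$, with $b_{s0}=0$, $M_{s0}=0$ and $\|M_{sa}\|_1\le\gamma/n$. For a policy $\pi$, let $z_\pi\in\R^U$ be the unique solution of
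\begin{equation}
\label{eq:signed}
z(s)=\sum_a\pi(a|s)\,(b_{sa}+M_{sa}z),\qquad s\in U.
\end{equation}
For $\chi\in\{\pm1\}^U$, the \emph{change of signs} $b_{sa}\mapsto\chi_sb_{sa}$, $M_{sa}(t)\mapsto\chi_s\chi_tM_{sa}(t)$ multiplies $z_\pi(s)$ by $\chi_s$.

\begin{lemma}
\label{lem:signed}
Suppose that a signed system and a row vector $\ell\in\R^U$ satisfy $\ell z_\pi=0$ for all $\pi\in\Pi$, and $\ell z_\sigma\ne0$ for some policy $\sigma$. Then $\Pi$ is not universal.
\end{lemma}

\begin{proof}
Rescale $\ell$ so that $\|\ell\|_1\le\gamma/n$ and $\ell z_\sigma>0$. Let $M_\sigma$ be the matrix with rows $\sum_a\sigma(a|s)M_{sa}$, and let $y=\ell(I-M_\sigma)^{-1}$. A change of signs, together with $\ell(t)\mapsto\chi_t\ell(t)$, preserves every $\ell z_\pi$ and multiplies $y(t)$ by $\chi_t$. We may therefore assume $y\ge0$. Let $z_*$ be the unique solution of $z(s)=\max_a(b_{sa}+M_{sa}z)$. Then $(I-M_\sigma)(z_*-z_\sigma)\ge0$, and multiplying by $y$ gives $\ell z_*\ge\ell z_\sigma>0$.

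We define two MDPs $m^+$ and $m^-$. Put $b_{oa}=b_{\star a}=0$ and $M_{oa}=M_{\star0}=0$ for all $a$, and in $m^\pm$ put $M_{\star a}=\pm\ell$ for $a\ge1$. The rewards are $r(s,a)=b_{sa}$, and the transitions are
\[
p(t|s,a)=\frac1n+\frac{M_{sa}(t)}\gamma\ \ (t\in U),\qquad
p(\star|s,a)=\frac1n,\qquad
p(o|s,a)=\frac1n-\sum_{t\in U}\frac{M_{sa}(t)}\gamma .
\]
Given $z\in\R^{\S}$ with $z(o)=0$, let $\kappa=\frac{\gamma}{n(1-\gamma)}\sum_sz(s)$ and $v=z+\kappa\mathbf 1$. Then
\[
r(s,a)+\gamma p_{sa}v-v(s)=b_{sa}+M_{sa}\,z|_U-z(s).
\]
For $\pi\in\Pi$, take $z=z_\pi$ extended by zero. Since $\ell z_\pi=0$, the identity shows that $v$ is the value function of $\pi$ in both MDPs. Next take $z=z_*$ extended by $z(o)=0$ and $z(\star)=\max(0,\pm\ell z_*)$. The identity shows that $v$ is the optimal value function of $m^\pm$. At $\star$, action $0$ is thus suboptimal in $m^+$ and is the only optimal action in $m^-$. Hence $\Pi$ is not sufficient in the environment $m^+$.
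\end{proof}

\subsubsection{Probe policies}

Let $m=(r,p)$ be an MDP with a deterministic optimal policy $\pi_0$. Its \emph{gaps} are
\[
g(s,a)=v_{\pi_0}(s)-r(s,a)-\gamma p_{sa}v_{\pi_0}\ge0 .
\]
For a second MDP $m'$ we mark quantities with a prime. We define $g'$ by the same formula and the same $\pi_0$, so $g'$ may be negative. If $g'\ge-\beta$ everywhere, then the Bellman optimality operator of $m'$ does not increase $v'_{\pi_0}+\beta/(1-\gamma)$, and hence
\begin{equation}
\label{eq:loss}
0\le v'_*-v'_{\pi_0}\le\beta/(1-\gamma).
\end{equation}

Fix $j\in\{1,\dots,A-1\}$ and $\eta>0$, and let $a_j(s)=\pi_0(s)+j \bmod A$. Let $w=w_{j,\eta}$ solve
\begin{equation}
\label{eq:stop}
w(s)=\min\big\{\eta,\ g(s,a_j(s))+\gamma p_{s,a_j(s)}w\big\}.
\end{equation}
The right-hand side is a monotone contraction. So $w$ is unique, lies in $[0,\eta]^{\S}$, and is nondecreasing in $\eta$. Let $u_1(s)$ be the second entry of the minimum, and let $u_0(s)=\gamma p_{s,\pi_0(s)}w$, which is less than $\eta$. Put
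\[
\theta(s)=1\ \text{ if }u_1(s)\le\eta,\qquad
\theta(s)=\frac{\eta-u_0(s)}{u_1(s)-u_0(s)}\in(0,1)\ \text{ otherwise}.
\]
The \emph{probe} $\pi_{j,\eta}$ takes $a_j(s)$ with probability $\theta(s)>0$ and $\pi_0(s)$ otherwise. Note that $\theta(s)=1$ whenever $w(s)<\eta$.

\begin{lemma}
\label{lem:probe}
Suppose that the values of $\pi_0$ and $\pi_{j,\eta}$ in $m'$ are within $\epsilon\ge0$ of those in $m$ at all states. Then for each $s$, with $a=a_j(s)$,
\begin{equation}
\label{eq:probe}
\theta(s)\,g'(s,a)\ge w(s)-\gamma\eta-4\epsilon .
\end{equation}
If $\epsilon=0$, then $g'(s,a)\ge-\gamma\eta$. If in addition $g(s,a)\ge\eta$, then $g'(s,a)\ge(1-\gamma)g(s,a)$.
\end{lemma}

\begin{proof}
Write $\pi=\pi_{j,\eta}$. By construction $w=\theta u_1+(1-\theta)u_0$, that is,
\begin{equation}
\label{eq:w}
w(s)=\theta(s)g(s,a_j(s))+\gamma(P_\pi w)(s).
\end{equation}
The unique solution of this linear system is $v_{\pi_0}-v_\pi$. Likewise, $w'=v'_{\pi_0}-v'_\pi$ satisfies $\theta(s)g'(s,a)=w'(s)-\gamma(P'_\pi w')(s)$. Since $\|w'-w\|_\infty\le2\epsilon$ and $w\le\eta$, this gives~\eqref{eq:probe}.

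Let $\epsilon=0$. If $w(s)=\eta$ then $g'(s,a)>0$. Otherwise $\theta(s)=1$ and $g'(s,a)\ge-\gamma\eta$. If $g(s,a)\ge\eta$, then $w(s)=\eta$ by~\eqref{eq:stop} and $\eta\ge\theta(s)g(s,a)$ by~\eqref{eq:w}. So $\theta(s)g'(s,a)\ge(1-\gamma)\eta\ge(1-\gamma)\theta(s)g(s,a)$.
\end{proof}

\subsection{Two auxiliary results}

\subsubsection{Triangular polynomials}

Take variables $\xi_{ta}$ for $t\in\S$ and $1\le a\le A-1$, and set $\xi_{t0}=1$. A \emph{chain} is a list of distinct states $t_1,\dots,t_h$, with $h\ge0$, together with real polynomials
\[
\zeta_0=1,\qquad \zeta_i=\sum_{a\ge1}\sum_{l=0}^{i-1}c_{ial}\,\xi_{t_ia}\,\zeta_l\quad(1\le i\le h),
\]
where each array $c_i=(c_{ial})_{a,l}$ is nonzero. For a state $s$, let $D_s$ be the set $\A\times\{0,\dots,h\}$, with the pair $(0,i)$ removed if $s=t_i$.

Let $K=(A-1)\binom{n+2}2$ and $\Omega=[0,1]^{n(A-1)}$. Fix points $\xi^1,\dots,\xi^K\in\Omega$ whose $Kn(A-1)$ coordinates are algebraically independent over $\mathbb Q$.

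\begin{lemma}
\label{lem:chain}
For every chain and every state $s$, the polynomials $\xi_{sa}\zeta_l$ with $(a,l)\in D_s$ are linearly independent. No nontrivial real combination of them vanishes at all of $\xi^1,\dots,\xi^K$.
\end{lemma}

\begin{proof}
Let $F=\sum_{(a,l)\in D_s}b_{al}\xi_{sa}\zeta_l$. We prove independence by induction on $h$, the case $h=0$ being clear. The hypothesis for the shorter chain and the state $t_h$ shows that $\zeta_h\ne0$. The polynomial $\zeta_h$ is homogeneous of degree one in the variables of $t_h$, and these do not occur in $\zeta_0,\dots,\zeta_{h-1}$. Take the part of $F$ that has degree one in these variables if $s\ne t_h$, or degree two if $s=t_h$. It equals $(\sum_{a:(a,h)\in D_s}b_{ah}\xi_{sa})\zeta_h$. So $F=0$ forces all $b_{ah}=0$, and the hypothesis applies to the remaining terms.

Now let $b\ne0$. By rescaling $\zeta_1,\dots,\zeta_h$ in turn, and then $F$, we may assume that each $c_i$ and $b$ have an entry equal to $1$. The number of other entries is
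\[
(A-1)\binom{h+1}2-h+|D_s|-1=(A-1)\binom{h+2}2-\mathbf 1\big\{s\in\{t_1,\dots,t_h\}\big\}\le K-1 .
\]
So $F$ is a nonzero polynomial over a field $E$ of transcendence degree at most $K-1$. If $F$ vanished at every $\xi^k$, then $E(\xi^1,\dots,\xi^K)$ would have transcendence degree at most $K-1+K(n(A-1)-1)<Kn(A-1)$ over $\mathbb Q$. This contradicts the choice of the points.
\end{proof}

\subsubsection{A Borsuk--Ulam theorem}

For positive integers $d$ and $Q$, consider the product of $d$ spheres
\[
\Sigma=\Big\{(u_{ij})_{0\le j<i\le d}\ :\ u_{ij}\in\C^Q,\ \ \sum_{j<i}\|u_{ij}\|_2^2=1\ \text{ for }i=1,\dots,d\Big\}.
\]
The torus $T=(S^1)^d$ acts freely on $\Sigma$ by $(\chi u)_{ij}=\chi_i\chi_j^{-1}u_{ij}$, where $\chi_0=1$. Let $G=\{\pm1\}^d\subset T$ and $k=\binom d2$.

\begin{lemma}
\label{lem:bu}
For every $d\ge2$ there is a $Q_0(d)$ such that the following holds for every power of two $Q\ge Q_0(d)$. Every continuous map $f:\Sigma\to\C^{Qk}$ with $f(\chi u)=\chi_df(u)$ for all $\chi\in G$ has a zero.
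\end{lemma}

The proof uses Brown--Peterson homology $\BP$ at the prime $2$, and the following published facts.

\begin{enumerate}[(F1)]
\item \citep[Chapter 4 and Appendix A2]{ravenel} The theory $\BP$ is complex oriented, and $\BP_*=\Z_{(2)}[\mathsf v_1,\mathsf v_2,\dots]$, where $\mathsf v_i$ has \emph{weight} (half the homological degree) $2^i-1$. Euler classes of tensor products of line bundles are given by a graded formal group law $+_{\mathsf F}$, which is additive modulo elements of positive weight. With Araki's generators,
\[
[2](x):=x+_{\mathsf F}x=2x+_{\mathsf F}\mathsf v_1x^2+_{\mathsf F}\mathsf v_2x^4+_{\mathsf F}\cdots .
\]
\item \citep[Corollary 3.3, and the Appendix for the prime 2]{jw} The iterated K\"unneth map from the $d$-fold tensor power of $\widetilde{\BP}_*(B\Z/2)$ over $\BP_*$ to $\widetilde{\BP}_*((B\Z/2)^{\wedge d})$ is injective. Hence so is the K\"unneth map from this tensor power to $\BP_*(BG)$.
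\item (\citep{zeilberger}; see \citep[Theorem 1.2]{morales}.) For positive integers $m,a,b,c$, the constant term of
\[
\prod_{i=1}^m x_i^{1-a}(1-x_i)^{-b}\prod_{1\le j<i\le m}(x_i-x_j)^{-c},
\]
expanded for $|x_1|<\dots<|x_m|<1$, equals
\[
\prod_{j=0}^{m-1}\frac{\Gamma(a+b-1+(m-1+j)c/2)\,\Gamma(c/2+1)}{\Gamma(a+jc/2)\,\Gamma(b+jc/2)\,\Gamma((j+1)c/2+1)} .
\]
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:bu}]
In a polynomial ring in $x_1,\dots,x_d$, put $x_0=0$ and let $J_Q$ be the ideal generated by the $d$ polynomials $\prod_{0\le j<i}(x_i-x_j)^Q$. Step 1 shows that a certain power of $x_d$ lies outside such an ideal. Steps 2--5 show that a map without zeros would put it inside.

\medskip\noindent\emph{Step 1: a power outside the ideal.}
For $q$ a power of two, let
\[
\mu(q)=\prod_{j=1}^{d-1}\frac{((d-1+j)q)!\;q!}{((jq)!)^3}.
\]
This is the integer in (F3) for $m=d-1$, $a=b=q+1$ and $c=2q$. The exponent of $2$ in $l!$ is $l$ minus the binary digit sum of $l$. Since $\sum_{j=1}^{d-1}(d-2j)=0$, and multiplication by $q$ preserves digit sums, the exponent of $2$ in $\mu(q)$ does not depend on $q$. Fix an integer $\nu$ larger than this exponent, and let $R=(\Z/2^\nu)[x_1,\dots,x_d]$. We claim that
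\begin{equation}
\label{eq:outside}
x_d^{2^\nu k}\notin J_{2^\nu}\quad\text{in }R .
\end{equation}

Take $q=2^{\nu-1}$ and set
\[
e_i=x_i^{q+1}\prod_{1\le j<i}(x_i-x_j)^{2q}\quad(i<d),\qquad e_d=\prod_{1\le j<d}(x_d-x_j)^{q+1}.
\]
Each $e_i$ divides the $i$th generator of $J_{2^\nu}$. For $H\in\Z[x_1,\dots,x_d]$, let $\operatorname{res}H\in\Z$ be the coefficient of $(x_1\cdots x_d)^{-1}$ in $H/(e_1\cdots e_d)$, expanded for $|x_1|<\dots<|x_d|$. Suppose $e_i$ divides $H$. Extracting the coefficients of $x_d^{-1},\dots,x_{i+1}^{-1}$ in turn leaves a polynomial divided by $e_1\cdots e_{i-1}$. This has no negative power of $x_i$, so $\operatorname{res}H=0$. On the other hand, $x_d^{2qk+d-2}/(e_1\cdots e_d)$ is homogeneous of degree $-d$. Setting $x_d=1$ and using (F3) gives $\operatorname{res}x_d^{2qk+d-2}=\mu(q)\not\equiv0\pmod{2^\nu}$. This proves~\eqref{eq:outside}.

\medskip\noindent\emph{Step 2: a ring map that kills the $2$-series.}
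Let $V=(x_j^{2^i})_{1\le j,i\le d}$ and $\delta=\det V$. The homogeneous polynomial $\delta$ is nonzero modulo $2$, so it is not a zero divisor in $R$. Thus $R$ embeds in the graded ring $\Lambda=R[\delta^{-1}]$, where $\deg x_j=1$.

Substitute $\mathsf v_i=2t_i$ for $i\le d$ and $\mathsf v_i=0$ for $i>d$, with indeterminates $t_i$ of degree $1-2^i$. All elements of $\BP_*$ of sufficiently large weight become divisible by $2^{\nu+1}$. By (F1), $[2](x)$ becomes, modulo $2^\nu$,
\[
2\Big(x+\sum_{i=1}^dt_ix^{2^i}+2\Theta(x;t)\Big),
\]
where $\Theta$ is a polynomial, homogeneous of degree one. Consider the map
\[
t\mapsto-V^{-1}\big(x_j+2\Theta(x_j;t)\big)_{j=1}^d
\]
on $\Lambda^d$. It takes vectors congruent modulo $2^l$ to vectors congruent modulo $2^{l+1}$. Its iterates from $t=0$ therefore reach a fixed point, and the entries $t_i$ of this point are homogeneous of degree $1-2^i$.

These values define a ring map $\phi:\BP_*\to\Lambda$ that vanishes in large weights. It extends, by $\phi(x_j)=x_j$, to the graded power series ring $\BP^*(BT)=\BP^*[[x_1,\dots,x_d]]$. Here $x_j$ is the Euler class of the line bundle $L_j$ of the character $\chi_j$, and $L_0$ is trivial. If $2^\nu$ divides $Q$, then
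\begin{equation}
\label{eq:phi}
\phi([2](x_j))=0,\qquad \phi\big((x_i-_{\mathsf F}x_j)^Q\big)=(x_i-x_j)^Q .
\end{equation}
The first equality holds by construction. The second holds because elements of $\Lambda$ that are congruent modulo $2$ have equal $2^\nu$th powers.

Only finitely many monomials in the $\mathsf v_i$ have nonzero image. So there is a power $c$ of $\delta$ such that $c\,\phi(a)\in2R$ for all $a\in\BP_*$ of positive weight. The polynomial $c$ does not depend on $Q$. From now on, let $Q=2^\nu Q'$, where $Q'$ is any power of two greater than $\deg c$.

\medskip\noindent\emph{Step 3: the consequence of a map without zeros.}
The space $Y=\Sigma/T$ is an iterated complex projective bundle. It is a closed complex manifold with $H^*(Y;\Z)=\Z[x_1,\dots,x_d]/J_Q$. Let $y\in\BP_*(BT)$ be the image of its fundamental class. The coordinates $(u_{ij})_{j<i}$ give a nowhere zero section of $\bigoplus_{j<i}(L_i\otimes L_j^{-1})^{\oplus Q}$ over $Y$, so
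\begin{equation}
\label{eq:euler}
\prod_{0\le j<i}(x_i-_{\mathsf F}x_j)^Q\cap y=0\qquad(1\le i\le d).
\end{equation}

The bundle $BG\to BT$ is the fibre product of the circle bundles of $L_1^{\otimes2},\dots,L_d^{\otimes2}$. Their Gysin maps compose to a transfer $\operatorname{tr}:\BP_*(BT)\to\BP_{*+d}(BG)$, which is natural for pullbacks and commutes with cap products. For one factor, the Gysin sequence identifies $\widetilde{\BP}_*(B\Z/2)$ with the cokernel of $[2](x)\cap{}$ on $\BP_*(\C P^\infty)$. Up to sign, $\operatorname{tr}$ is the tensor product of these $d$ quotient maps followed by the K\"unneth map. By (F2) and right exactness of the tensor product,
\[
\ker\operatorname{tr}=\sum_{j=1}^d[2](x_j)\cap\BP_*(BT).
\]

Suppose that $f$ has no zero. The pullback of $BG\to BT$ to $Y$ is $X=\Sigma/G$, and $f$ is a nowhere zero section of $L_d^{\oplus Qk}$ over $X$. So $x_d^{Qk}=0$ in $\BP^*(X)$. The class $\operatorname{tr}y$ comes from $\BP_*(X)$, and hence $\operatorname{tr}(x_d^{Qk}\cap y)=x_d^{Qk}\cap\operatorname{tr}y=0$. Therefore
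\begin{equation}
\label{eq:kernel}
x_d^{Qk}\cap y\in\sum_{j=1}^d[2](x_j)\cap\BP_*(BT).
\end{equation}

\medskip\noindent\emph{Step 4: passage to ordinary homology.}
The $\BP_*$-module $\BP_*(BT)$ is free on classes $\beta_\alpha$ dual to the monomials $x^\alpha$. We have $x^{\alpha'}\cap\beta_\alpha=\beta_{\alpha-\alpha'}$, read as zero if an index is negative. Let $\bar\beta_\alpha$ be the corresponding basis of $H_*(BT;\Z/2^\nu)$, the graded dual of $R$. Define an additive map
\[
\Phi:\BP_*(BT)\to H_*(BT;\Z/2^\nu),\qquad \Phi(a\beta_\alpha)=(c\,\phi(a))\cap\bar\beta_\alpha\quad(a\in\BP_*).
\]
Expanding $H\in\BP^*(BT)$ in monomials gives $\Phi(H\cap a\beta_\alpha)=(c\,\phi(H)\phi(a))\cap\bar\beta_\alpha$. Hence $\Phi(H\cap z)=\phi(H)\cap\Phi(z)$ whenever $\phi(H)\in R$. By \eqref{eq:phi}, \eqref{eq:euler} and \eqref{eq:kernel}, the class $\omega=\Phi(y)$ is annihilated by $J_Q$ and by $x_d^{Qk}$.

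Let $[Y]$ be the image in $H_*(BT;\Z/2^\nu)$ of the ordinary fundamental class of $Y$. It is obtained from $y$ by discarding coefficients of positive weight, so $\omega\equiv c\cap[Y]\pmod2$. The class $\omega$ is homogeneous of degree $\dim_\R Y-2\deg c$, and it is a functional on $R/J_Q=H^*(Y;\Z/2^\nu)$. By Poincar\'e duality, $\omega=c'\cap[Y]$ for a homogeneous $c'\in R$ with $\deg c'=\deg c$. Duality modulo $2$ gives $c'\equiv c$ modulo $(2,J_Q)$. Since $J_Q$ is generated in degrees at least $Q>\deg c$, we get $c'\equiv c\pmod 2$. So $c'$ has an odd coefficient. Applying duality to $x_d^{Qk}\cap\omega=0$ gives
\begin{equation}
\label{eq:inside}
c'x_d^{Qk}\in J_Q\quad\text{in }R .
\end{equation}

\medskip\noindent\emph{Step 5: removing the multiplier.}
Put $X_i=x_i^{Q'}$. Since $(x_i-x_j)^{Q'}\equiv X_i-X_j\pmod2$, we have $(x_i-x_j)^Q=(X_i-X_j)^{2^\nu}$ in $R$. The ring $R$ is free over $R'=(\Z/2^\nu)[X_1,\dots,X_d]$, with basis the monomials whose exponents are all below $Q'$. Every monomial of $c'$ is in this basis, because $\deg c'<Q'$. In~\eqref{eq:inside}, take the coordinate of a monomial whose coefficient in $c'$ is odd. This shows that $X_d^{2^\nu k}$ lies in the ideal of $R'$ generated by the polynomials $\prod_{0\le j<i}(X_i-X_j)^{2^\nu}$, which contradicts~\eqref{eq:outside}.
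\end{proof}

\subsection{Proofs}

We now prove the results of the main text in order.

\detAll*
\begin{proof}[Proof of Proposition~\ref{prop:det}]
Let $\sigma\in\PSdet$ be omitted, and number the states $1,\dots,n$. In the environment, action $\sigma(i)$ moves from $i$ to $i+1$ with reward $0$ for $i<n$, and $\sigma(n)$ stays at $n$ with reward $1$. All other actions stay in place with reward $0$. The model differs only in that $\sigma(1)$ stays at state $1$ with reward $0$. The values at states $2,\dots,n$ are unaffected, and every deterministic $\pi\ne\sigma$ has value $0$ at state $1$ in both MDPs. At state $1$ all actions are optimal in the model, while only $\sigma(1)$ is optimal in the environment.
\end{proof}

\mainUniversal*
\begin{proof}[Proof of Theorem~\ref{thm:universal}(i)]
We use $K$, $\Omega$ and $\xi^1,\dots,\xi^K$ from Lemma~\ref{lem:chain}. For $0<\lambda\le1/A$ and $\xi\in\Omega$, let $\pi_{\lambda\xi}$ take action $a\ge1$ at $s$ with probability $\lambda\xi_{sa}$, and action $0$ otherwise. Choose rational numbers $\lambda_j\in(0,1/A]$ and rational points $\xi^{k,j}\in\Omega$ with $\lambda_j\to0$ and $\xi^{k,j}\to\xi^k$ as $j\to\infty$. We show that $\Pi_j=\{\pi_{\lambda_j\xi^{k,j}}:1\le k\le K\}$ has the required property for some $j$.

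Suppose not. For each $j$ there are then an environment and a model whose values agree on $\Pi_j$ but not on $\PS$. All objects below depend on $j$, and we pass to subsequences freely. By~\eqref{eq:pve}, there is a state $s$ at which the residual $(\tilde\T_\pi v_\pi-v_\pi)(s)$ is nonzero for some $\pi$. The residual is a rational function of the probabilities $\pi(a|t)$ with $a\ge1$, and it has no poles on $\PS$. So its value $\rho(\xi)$ at $\pi_{\lambda_j\xi}$ is not identically zero on $\Omega$. It vanishes at each $\xi^{k,j}$.

\medskip\noindent\emph{A change of coordinates.}
Let $v_0$, $P_0$ and $\T_0$ belong to the policy that always takes action $0$ in the environment. For $\pi=\pi_{\lambda_j\xi}$, let
\[
z=(I-\gamma P_0)(v_\pi-v_0)=\T_\pi v_\pi-\T_0v_\pi .
\]
Substituting $v_\pi=v_0+(I-\gamma P_0)^{-1}z$ in the last expression gives
\begin{equation}
\label{eq:z}
z_t=\lambda_j\sum_{a\ge1}\xi_{ta}\,(\alpha_{ta}+W_{ta}z),\qquad W_{ta}=\gamma(p_{ta}-p_{t0})(I-\gamma P_0)^{-1}.
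\end{equation}
Here the numbers $\alpha_{ta}$ do not depend on $\xi$, and $\|W_{ta}\|_1\le2/(1-\gamma)$.

View each $z_t$ as a function on $\Omega$, with the supremum norm. List the states with $z_t\not\equiv0$ as $t_1,\dots,t_h$, so that $\|z_{t_1}\|\ge\dots\ge\|z_{t_h}\|$. We may assume that this list and $s$ do not depend on $j$. Put $\hat z_0=1$ and $\hat z_i=z_{t_i}/\|z_{t_i}\|$.

\medskip\noindent\emph{The limit is a chain.}
We show by induction on $i$ that, along a subsequence, $\hat z_0,\dots,\hat z_i$ converge uniformly to the polynomials $\zeta_0,\dots,\zeta_i$ of a chain on $t_1,\dots,t_i$. Divide~\eqref{eq:z} for $t=t_i$ by $\|z_{t_i}\|$, and collect the terms that contain $z_{t_l}$ with $l\ge i$ into a remainder $E_i$. By the ordering of the states,
\[
\hat z_i=\sum_{a\ge1}\sum_{l=0}^{i-1}c^{(j)}_{ial}\,\xi_{t_ia}\hat z_l+E_i,\qquad
\|E_i\|\le\frac{2(A-1)\lambda_j}{1-\gamma}\to0 .
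\]
The functions $\xi_{t_ia}\hat z_l$ with $l<i$ converge uniformly to $\xi_{t_ia}\zeta_l$, and these limits are linearly independent by Lemma~\ref{lem:chain}. The arrays $c_i^{(j)}$ are therefore bounded, since otherwise dividing by their norms would give a linear relation among the limits. Along a subsequence they converge to an array $c_i$, and $\hat z_i$ converges uniformly to the corresponding $\zeta_i$. As $\|\zeta_i\|=1$, we have $c_i\ne0$. This completes the induction.

\medskip\noindent\emph{The limit of the residual.}
Each coordinate of $v_\pi$ is a linear combination of $\hat z_0,\dots,\hat z_h$. So $\rho$ is a linear combination of the functions $\xi_{sa}\hat z_l$ with $a\in\A$ and $0\le l\le h$. If $s=t_i$, then~\eqref{eq:z} expresses $\xi_{s0}\hat z_i=\hat z_i$ through the terms with $a\ge1$. Hence $\rho=\sum_{(a,l)\in D_s}b^{(j)}_{al}\xi_{sa}\hat z_l$ with $b^{(j)}\ne0$. Along a subsequence, $b^{(j)}/\|b^{(j)}\|_2$ tends to some $b\ne0$. Then $\rho/\|b^{(j)}\|_2$ tends uniformly to $\sum_{D_s}b_{al}\xi_{sa}\zeta_l$. This polynomial vanishes at $\xi^1,\dots,\xi^K$, which contradicts Lemma~\ref{lem:chain}.
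\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}(ii)]
We may assume $n\ge3$. Split $U$ into sets $U_1$ and $U_2$ with $|U_1|=\lceil(n-1)/2\rceil$, so that $|U_2|+1=\lfloor(n-1)/2\rfloor$. Consider signed systems with $b_{t1}=1$ for $t\in U_2$, with free entries $b_{sa}$ and $M_{sa}(t)$ for $s\in U_1$, $a\ge1$ and $t\in U_2$, and with all other entries zero. Then
\[
\sum_{s\in U_1}z_\pi(s)=\sum_{s\in U_1}\sum_{a\ge1}\pi(a|s)\Big(b_{sa}+\sum_{t\in U_2}M_{sa}(t)\,\pi(1|t)\Big).
\]
This is linear in the $(A-1)\lfloor(n-1)^2/4\rfloor$ free entries, and it vanishes for all policies only if these are all zero. If $|\Pi|$ is less than their number, some nonzero choice makes it vanish on $\Pi$. Scale that choice so that $\|M_{sa}\|_1\le\gamma/n$, and apply Lemma~\ref{lem:signed}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}(iii)]
Let $d\ge2$, let $Q\ge Q_0(d)$ be a power of two, and let $w$ be a positive integer with $(d+1)w\le n-2$ and $(A-1)w^2\ge2Q$. We first show that
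\begin{equation}
\label{eq:lower}
N(n,A,\gamma)>2Q\binom d2 .
\end{equation}

\noindent\emph{A family of signed systems.}
Choose disjoint clusters $C_0,\dots,C_d\subseteq U$ of size $w$. For $j<i$, identify $\C^Q=\R^{2Q}$ with a coordinate subspace of the real arrays indexed by $C_i\times\{1,\dots,A-1\}\times C_j$. To $u\in\Sigma$ associate the signed system whose entries, for $a\ge1$, are
\[
b_{sa}=1\ \ (s\in C_0),\qquad
M_{sa}(t)=\frac\gamma{n^2}\cdot
\begin{cases}1&\text{if $s$ and $t$ lie in the same cluster},\\
u_{ij}(s,a,t)&\text{if }s\in C_i,\ t\in C_j,\ j<i,\end{cases}
\]
with all other entries zero. Write $z^u_\pi$ for its solutions, and fix $s^*\in C_d$.

Let $|\Pi|\le2Q\binom d2$, and let $f(u)=(z^u_\pi(s^*))_{\pi\in\Pi}$, padded with zeros to $2Q\binom d2$ real coordinates. This map is continuous. For $\chi\in G$, replacing $u$ by $\chi u$ is the change of signs that equals $\chi_i$ on $C_i$. So $f(\chi u)=\chi_df(u)$, and Lemma~\ref{lem:bu} gives a $u\in\Sigma$ with $z^u_\pi(s^*)=0$ for all $\pi\in\Pi$.

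\medskip\noindent\emph{Some policy gives a nonzero value.}
Draw an edge $s\to t$ if $M_{sa}(t)\ne0$ for some $a$. Each cluster is a complete directed graph. Since $u\in\Sigma$, each $C_i$ with $i\ge1$ has an edge into an earlier cluster. So $C_0$ can be reached from $s^*$. Take a shortest path $s^*=t_0,t_1,\dots,t_h\in C_0$. For $i<h$, let $\sigma(t_i)$ be an action that gives the edge $t_i\to t_{i+1}$. Let $\sigma(t_h)=1$, and let $\sigma$ take action $0$ elsewhere.

Then $z=z^u_\sigma$ vanishes off the path. Since the path is shortest, equation~\eqref{eq:signed} at $t_i$ with $i<h$ is a homogeneous linear relation among $z(t_0),\dots,z(t_{i+1})$. The coefficient of $z(t_{i+1})$ in it is nonzero. If $z(t_0)=0$, it follows that $z=0$, and the equation at $t_h$ reads $0=1$. Hence $z^u_\sigma(s^*)\ne0$. Lemma~\ref{lem:signed}, with $\ell z=z(s^*)$, now proves~\eqref{eq:lower}.

\medskip\noindent\emph{Choice of parameters.}
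Fix an integer $L\ge5$, and let $n$ be large in terms of $L$ only. Let $Q$ be the largest power of two with $2Q\le(A-1)n^2/L^2$, and put
\[
w=\Big\lceil\sqrt{2Q/(A-1)}\Big\rceil,\qquad d=\lfloor(n-2)/w\rfloor-1 .
\]
Then $n/(2L)\le w\le n/L+1$, so $2\le d\le2L$. Also $Q\ge n^2/(4L^2)\ge\max_{2\le d'\le2L}Q_0(d')$. Thus~\eqref{eq:lower} applies. Since $(d+2)w>n-2$, we have $(w-1)(d-1)\ge n-2-3w-2L$, and so
\[
N(n,A,\gamma)>\frac{A-1}2\,(w-1)^2(d-1)^2\ge\frac{A-1}2\Big(\big(1-\tfrac3L\big)n-2L-5\Big)^2 .
\]
Taking $L$ large in terms of $\epsilon$ proves (iii). Parts (i) and (iii) together give the asymptotic formula.
\end{proof}

\collapse*
\begin{proof}[Proof of Proposition~\ref{prop:collapse}]
Let $\tilde m\in\PVE(\PSdet)$ and fix $s$ and $a$. By~\eqref{eq:pve}, every deterministic $\pi$ with $\pi(s)=a$ satisfies
\begin{equation}
\label{eq:row}
\tilde r(s,a)-r(s,a)+\gamma(\tilde p_{sa}-p_{sa})v_\pi=0 .
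\end{equation}
Fix one such $\pi$. For each $t\ne s$, let $\pi^t$ be a deterministic policy that differs from $\pi$ exactly at $t$. The vector $(I-\gamma P_\pi)(v_{\pi^t}-v_\pi)$ vanishes outside $t$, and it is nonzero by hypothesis. Also $(I-\gamma P_\pi)\mathbf 1=(1-\gamma)\mathbf 1$. Hence $\mathbf 1$ and the $n-1$ vectors $v_{\pi^t}-v_\pi$ form a basis. The row $\tilde p_{sa}-p_{sa}$ annihilates this basis, so it is zero. Then~\eqref{eq:row} gives $\tilde r(s,a)=r(s,a)$.

For the last claim, let $\pi$ and $\pi'$ be deterministic with $\pi(t)\ne\pi'(t)$. Then $v_{\pi'}(t)-v_\pi(t)$ is linear in $r$, and the coefficient of $r(t,\pi'(t))$ is at least one. So the hypothesis can fail only on finitely many hyperplanes.
\end{proof}

\mainFitted*
\begin{proof}[Proof of Theorem~\ref{thm:fitted}]
Build probes from $m=m^*$ and a deterministic optimal policy $\pi_0$. Let $\Delta$ be the least positive gap, or $1$ if there is none. Put $\eta=(1-\gamma)^2\Delta$ and $\Pi=\{\pi_0,\pi_{1,\eta},\dots,\pi_{A-1,\eta}\}$.

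Let $m'\in\PVE(\Pi)$. We have $g'(s,\pi_0(s))=0$, and every other action is $a_j(s)$ for some $j$. Lemma~\ref{lem:probe} and~\eqref{eq:loss} thus give $0\le v'_*-v'_{\pi_0}\le\gamma\eta/(1-\gamma)$. If $a$ is suboptimal at $s$ in the environment, then $g(s,a)\ge\Delta\ge\eta$, and Lemma~\ref{lem:probe} gives
\[
v'_*(s)-r'(s,a)-\gamma p'_{sa}v'_*\ \ge\ g'(s,a)-\frac{\gamma^2\eta}{1-\gamma}\ \ge\ (1-\gamma)(1-\gamma^2)\Delta>0 .
\]
So $a$ is also suboptimal in $m'$, and $\Pi$ is sufficient.

(i) For fixed $\tilde p$, the conditions~\eqref{eq:pve} at a state $s$ are linear equations in $\tilde r(s,\cdot)$ with coefficient vectors $\pi(\cdot|s)$, $\pi\in\Pi$. These vectors form a basis of $\R^{\A}$, because every probe has $\theta(s)>0$.

(ii) Let $a^*$ be the only optimal action at $s$. We show that a set $\Pi'$ is not sufficient unless the vectors $\pi(\cdot|s)$, $\pi\in\Pi'$, span $\R^{\A}$. Since $A\ge2$, it is enough to treat nonempty $\Pi'$. Let $h\ne0$ be orthogonal to these vectors. Its entries are neither all positive nor all negative. After replacing $h$ by $-h$ if necessary, there is therefore an action $a$ with $h(a^*)\le0\le h(a)$ and $h(a^*)<h(a)$.

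For $t>0$, form a model from the environment by adding $th$ to $r(s,\cdot)$. This model lies in $\PVE(\Pi')$. Let $C=\|r\|_\infty/(1-\gamma)$. A policy that always takes $a^*$ at $s$ has model value at most $C+th(a^*)$ there. A policy that always takes $a$ at $s$ has model value at least $-C+th(a)$. So for large $t$ the model and the environment have no optimal policy in common.

(iii) By the proof of (ii), a sufficient set $\Pi'$ spans $\R^{\A}$ at every state. So $\PVE(\Pi')$ contains at most one model with any given kernel. By (i), it cannot strictly contain $\PVE(\Pi)$.
\end{proof}

\certify*
\begin{proof}[Proof of Proposition~\ref{prop:certify}]
In (i) and (ii) we build probes from $m=\tilde m$ and take $m'$ to be the environment.

(i) Let $\eta>0$ be the least gap $g(s,a)$ with $a\ne\pi_0(s)$, and let $\Pi$ consist of $\pi_0$ and the probes $\pi_{j,\eta}$. Lemma~\ref{lem:probe} gives $g'\ge0$, so $\pi_0$ is optimal by~\eqref{eq:loss}.

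(ii) Let $\tau=4\epsilon/(k(1-\gamma))$. Let $\Pi$ consist of $\pi_0$ and the probes $\pi_{j,i\tau}$ with $1\le j<A$ and $1\le i\le k$. Fix $s$ and $j$, and let $a=a_j(s)$. If $w_{j,k\tau}(s)=k\tau$, then the right-hand side of~\eqref{eq:probe} for $\eta=k\tau$ is zero, so $g'(s,a)\ge0$. Otherwise, let $i\ge1$ be least with $w_{j,i\tau}(s)<i\tau$. This probe has $\theta(s)=1$. Since $w_{j,\eta}$ is nonnegative and nondecreasing in $\eta$, we have $w_{j,i\tau}(s)\ge(i-1)\tau$. So~\eqref{eq:probe} gives $g'(s,a)\ge-\tau-4\epsilon$. Now apply~\eqref{eq:loss} with $\beta=\tau+4\epsilon$.

(iii) Consider the arrays $h\in[-1,1]^{n(A-1)}$, indexed by the pairs $(s,a)$ with $a\ne\pi_0(s)$, that satisfy $\sum_{s,a}\pi(a|s)h(s,a)=0$ for all $\pi\in\Pi$. They form a nonempty symmetric polytope. A vertex has at least $n(A-1)-|\Pi|\ge n(A-1)/2$ entries equal to $\pm1$. So some $h$ in the polytope has an entry $+1$ at each of at least $n/4$ states.

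Let the environment have uniform transitions, reward $0$ for the action $\pi_0(s)$, and reward $\epsilon h(s,a)$ otherwise. For $\pi\in\Pi$, the expected reward at every step after the first is zero. Thus $\|v_\pi-\tilde v_\pi\|_\infty=\|v_\pi\|_\infty\le\epsilon$. Finally, $v_{\pi_0}=0$, while the average of $v_*$ over the states is at least $\epsilon/(4(1-\gamma))$.
\end{proof}

\end{document}
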